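# AN ALWAYS-FEASIBLE PENALTY METHOD FOR FEDERATED LEARNING WITH CLIENTS WHO LEAVE AT THE FIRST VIOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local constraints in federated learning (FL) express the terms on which clients agree to take part, yet existing methods meet them only in the limit. We study smooth convex FL in which a client leaves for good as soon as one deployed model violates its constraint, and constraints can be observed only at deployed models. We give an accelerated adaptive penalty method for this setting, and lower bounds that match its constraint-dependent costs up to logarithmic factors. (i) In a finite population, under Slater's condition, with high probability no client ever leaves. The method takes $\widetilde O(\epsilon^{-1/2})$ rounds with exact oracles and $\widetilde O(\epsilon^{-2})$ rounds with noisy objectives and constraints. For several nonlinear constraints, the best earlier bounds we know for methods that evaluate only feasible points are $O(\epsilon^{-1})$ and $\widetilde O(\epsilon^{-6})$, even on one machine. (ii) In a population too large to contact, at most a prescribed fraction ever leaves. Up to logarithmic factors, protecting the whole trajectory has the same statistical cost as protecting the final model. (iii) No constraint qualification is needed if clients tolerate a small violation, and exact feasibility is impossible without one.

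## 1 INTRODUCTION

In FL, a server trains one model on data that remain with $m$ clients. When the data are heterogeneous, a model that is good on average can be unacceptable to some of them. This leads to the problem

$$\min_{x\in\mathbb R^n}\ f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x)\qquad\text{s.t.}\quad h_i(x)\le0,\quad i=0,1,\dots,m, \tag{1}$$

where $h_i$ is the requirement of client $i$ and $h_0$ is shared. Anonymous (2027) solve it under partial participation with `AdaP-SCAFFOLD`. Without a constraint qualification, they obtain $\widetilde O(\epsilon^{-2})$ rounds for the suboptimality and the smoothed average violation of an averaged output.

**Motivation.** Their reason for imposing constraints is participation: a hospital will not take part if the shared model performs badly on its patients. An exterior penalty, however, acts on a constraint only after it has been violated. Clients who behave as this motivation describes would be gone before the guarantee applies. We ask how many rounds it takes to satisfy the constraints *throughout* training, including those of clients who are not sampled.

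**Background and gaps.** On one machine, optimization with only feasible evaluations is called safe optimization. With exact oracles, moving-balls and level-constrained methods stay feasible (Auslender et al., 2010; Boob et al., 2025), with complexity $O(\epsilon^{-1})$. With noisy constraints, the log-barrier method of Usmanova et al. (2024) uses $\widetilde O(\epsilon^{-6})$ samples. Better bounds are known for linear constraints (Usmanova et al., 2019) and for a single constraint (Usmanova & Levy, 2025). These methods certify their steps from an accurate estimate of the current slack, which is expensive near the boundary.

**Contributions.**

*(I) No departures, at the optimal rates.* Our method, `FedStay`, keeps every deployed model feasible for every client. In the convex case, its dependence on $\epsilon$ is that of optimal unconstrained methods, up to logarithms. It may start on the boundary of every constraint.

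*(II) Protection of clients who are never contacted.* For a population of any size, we determine the round complexity of losing at most a small fraction $\alpha$ of the clients over the whole run.

*(III) Lower bounds.* The cost of the constraints in (I) is unavoidable even in dimension one, and even if the server chooses whom to contact.

**Related work.** The constrained FL methods of He et al. (2024) and Ebrahimi et al. (2026) allow infeasible iterates. So does the $O(\epsilon^{-1/2})$ method of Zhang & Lan (2022), from which we take the use of linearized constraints in an accelerated step (see also Tseng, 2008). Level-set and radial methods output feasible points, but do not confine their evaluations to the feasible set (Lin et al., 2020; Grimmer, 2024). Han et al. (2023) study the opposite behavior, in which clients leave once they are satisfied. The scenario approach bounds the fraction of constraints violated by one final point (Calafiore & Campi, 2005).

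Several other ingredients are borrowed. Evaluating at running averages follows Cutkosky (2019). Tightened long-term constraints appear in Mahdavi et al. (2012), and exponential potentials for them in Sinha & Vaze (2024). Our penalty weights follow the Shiryaev–Roberts recursion (Roberts, 1966). Bounding leave-one-out errors by multipliers comes from support vector machines (Vapnik, 1998).

Table 1: Dependence on $\epsilon$ for smooth convex problems, without logarithms.

| Method | All evaluations feasible | Partial participation | Exact oracles | Noisy constraints |
|---|---|---|---|---|
| Anonymous (2027) | – | ✓ | $\epsilon^{-2}$ | – |
| Zhang & Lan (2022) | – | – | $\epsilon^{-1/2}$ | – |
| Boob et al. (2025) | ✓ | – | $\epsilon^{-1}$ | – |
| Usmanova et al. (2024) | ✓ | – | – | $\epsilon^{-6}$ |
| Usmanova & Levy (2025), one constraint | ✓ | – | – | $\epsilon^{-4}$ |
| `FedStay` | ✓ | ✓ | $\epsilon^{-1/2}$ | $\epsilon^{-2}$ |

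## 2 ALGORITHM OUTLINE

In each round the server *deploys* one model $y$. Every client with $h_i(y)>0$ leaves permanently and silently, whether sampled or not. Then $s$ clients are sampled, and those still present report estimates of $\nabla f_i(y)$, $h_i(y)$ and $\nabla h_i(y)$. The server gets one such report on $h_0$ and observes nothing else. The final output also counts as deployed.

Fix a starting model $x_{\rm in}$, a radius $D$, a margin $\gamma>0$ and an accuracy $\epsilon>0$. Let $\mathcal B=\{x:\|x-x_{\rm in}\|\le D\}$ and

$$f_\gamma\triangleq\min\{f(x):x\in\mathcal B,\ h_i(x)\le-\gamma\text{ for all }i\}.$$

We write $x^\circ$ for a minimizer, and set $f_\gamma=+\infty$ if there is none. For a random vector, $\|X\|_\psi$ is the infimum of $\sigma>0$ with $\mathbb E\exp(\|X\|^2/\sigma^2)\le2$.

**Assumption 2.1.** (i) $f$ is convex and $L_f$-smooth, and every $h_i$ is convex and $L_h$-smooth. (ii) $h_i(x_{\rm in})\le0$ for all $i$. (iii) A number $\Delta_0>\epsilon$ with $f(x_{\rm in})-f_\gamma\le\Delta_0$ is known.

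We consider two population models. Their constants, like $L_f$ and $L_h$, are known to the server.

**Assumption 2.2 (Finite population).** Each round samples a uniformly random $s$-subset of $[m]$. Given the deployed model, different reports are independent and unbiased. The errors in $\nabla f_i$, $h_i$ and $\nabla h_i$ have $\psi$-norms at most $\sigma_f$, $\sigma_0$ and $\sigma_1$. We put $\sigma_h=\sigma_0+D\sigma_1$.

**Assumption 2.3 (Open population).** Clients are sampled independently from an arbitrary distribution $P$, and $f=\mathbb E_{i\sim P}f_i$. Reports are exact. We have $\|\nabla f_i\|\le G_f$ on $\mathcal B$ and $\|\nabla h_i\|\le G$ on $\mathcal B\cap\{h_i\le0\}$.

The method runs in stages. *Warm-up* stages create slack, and *descent* stages reduce a bound $\Delta$ on the objective gap. Step $k$ of a stage deploys a model $y_k$ and works with the affine *residuals*

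$$c_{i,k}(z)=\frac{h_i(y_k)+\langle\nabla h_i(y_k),z-y_k\rangle+\gamma/2}{\tau},\qquad c_{f,k}(z)=\frac{\langle g_k,z-x_{k-1}\rangle+\Delta/2}{\Delta/32}. \tag{2}$$

Here $g_k$ is the conditional mean of the server's estimate of $\nabla f(y_k)$. The parameters $\tau,\Lambda,T$, the index set $I$, the sets $Z_k$ and the audit are specified below.

---

**Algorithm 1** One stage of `FedStay`

**input:** $x_0\in\mathcal B$, horizon $N$, weight $\beta\in(0,1]$, and $\Delta$ in a descent stage.

Set $\theta=\beta/N$, $\rho=6\Lambda/N$, $b=\lceil T/N\rceil$, $z_0=x_0$, and $w_{i,0}=0$ for $i\in I$.

**for** $k=1,\dots,N$ **do**

1. Deploy $y_k=(1-\theta)x_{k-1}+\theta z_{k-1}$. Collect estimates $\tilde c_{i,k}$ for $i\in I$, and a set $Z_k\subseteq\mathcal B$.
2. With $W_k(z)=\sum_{i\in I}\big[(1+w_{i,k-1})e^{\rho\tilde c_{i,k}(z)}+N+1-k\big]$, compute
$$z_k=\arg\min_{z\in Z_k}\ \Phi_k(z)\triangleq\log W_k(z)+\tfrac{\Lambda}{2D^2}\|z-z_{k-1}\|^2 .$$
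3. Let $E_k=\log W_k(z_k)+\frac{\Lambda}{2D^2}\sum_{j\le k}\|z_j-z_{j-1}\|^2$. If $Z_k=\emptyset$, or $E_k>3\Lambda$, or the audit fails, **stop** and return $x_{k-1}$.
4. Otherwise **accept**: set $x_k=(1-\theta)x_{k-1}+\theta z_k$ and $w_{i,k}=(1+w_{i,k-1})e^{\rho\tilde c_{i,k}(z_k)}$.

**output:** $x_N$.

---

The auxiliary points $z_k$ may be infeasible. They enter the deployed models only through the averages in lines 1 and 4.

**Schedule.** Given a failure probability $\delta\in(0,1)$, set

$$J=\lceil\log_{4/3}(\Delta_0/\epsilon)\rceil,\quad \tau=\frac{\gamma}{64J},\quad J'=\Big\lceil\log_2\Big(1+\frac{11L_hD^2}\tau\Big)\Big\rceil,\quad S=J+J'+1,$$

$$\bar N=1+\Big\lceil D\sqrt{11L_h/\tau+96L_f/\epsilon}\Big\rceil,\quad \delta'=\frac\delta{5S},\quad \Lambda=\log\frac{6\bar m\bar N^2}{\delta'},$$

where $\bar m=m+2$ in a finite population and $\bar m=2$ in an open one.

Starting from $x_{\rm in}$, run warm-up stages with $\beta=2^{-J'},2^{-J'+1},\dots,1$. If one of them stops, output $x_{\rm in}$. Otherwise run descent stages with $\beta=1$ and $\Delta=(3/4)^j\Delta_0$ for $j=0,\dots,J-1$, and output the last returned point. Each stage starts at the point returned by the previous one. The first warm-up stage has $N=1$, and all other stages have $N=\bar N$. Below, $C$ is a sufficiently large absolute constant.

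**Finite population.** Let $I=\{0,\dots,m\}$, with the index $f$ added in descent stages. The model $y_k$ stays deployed until every client has reported $b$ times. The estimates $\tilde c_{i,k}$ average the first $b$ reports of each. We take $Z_k=\mathcal B$, use no audit, and set

$$T=1+C\Lambda^2\big(\sigma_h^2/\tau^2+\sigma_f^2D^2/(m\epsilon^2)\big).$$

**Open population.** Let $I=\{0\}$, with $f$ added in descent stages. A departed client counts as reporting a zero objective gradient and the residual $c_{i,k}\equiv-1$. For a tolerated fraction $\alpha$ of departures, set

$$\kappa=(2GD+\gamma)/\tau,\qquad A=3\kappa^2/\delta',\qquad T=4AS/\alpha+C\Lambda^2G_f^2D^2/\epsilon^2 .$$

While $y_k$ is deployed, the server draws three independent cohorts. A cohort of size $t$ takes $\lceil t/s\rceil$ rounds.

- The first has size $b$. Its average objective gradient defines $\tilde c_{f,k}$.
- The second has Poisson size with mean $b$. It defines $Z_k$ as the set of $z\in\mathcal B$ with $c_{i,k}(z)\le0$ for all its members.
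- The third has size $b$, and $V_k$ is the sum of $[c_{i,k}(z_k)]_+$ over its members. The *audit* fails if $V_1+\dots+V_k>A$.

## 3 WINDOWED EXPONENTIAL PENALTY FUNCTION

Unrolling line 4 gives

$$w_{i,k}=\sum_{a=1}^k\exp\Big(\rho\sum_{j=a}^k\tilde c_{i,j}(z_j)\Big). \tag{3}$$

A constraint therefore receives a large penalty weight when its residuals accumulate over some window of steps. Controlling these windows is enough for feasibility at every step.

**Definition 3.1.** An index $i$ is *controlled* in a stage if $\sum_{j=a}^kc_{i,j}(z_j)\le N$ for every accepted step $k$ and every $a\le k$. An executed step $k$ is *valid* if $x^\circ$ exists and $c_{i,j}(x^\circ)\le0$ for all $i\in I$ and $j\le k$.

By convexity, every constraint residual satisfies $c_{i,j}(x^\circ)\le-1$. So when $x^\circ$ exists, only the index $f$ can make a step invalid.

**Lemma 3.2.** Suppose that step $k$ is accepted, constraint $i$ is controlled, and its holder was present in steps $1,\dots,k$. Then

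$$\max\{h_i(x_k),h_i(y_{k+1})\}\le\max\{h_i(x_0),-\gamma/2\}+4\beta\tau .$$

If also $k=N$ and $h_i(x_0)\le0$, then $h_i(x_N)\le-\beta\gamma/4$.

In a finite population, we analyze the run in which clients keep reporting after a violation. We will show that with high probability this run has no violation, in which case it is the actual run.

**Proposition 3.3 (Windowed penalty).** Given the history before a stage, the following hold with probability at least $1-4\delta'$.

(I) Every index in $I$ is controlled.

(II) Every valid step is accepted.

(III) In an open population, the uncontrolled clients have $P$-measure at most $\alpha/S$.

Parts (I) and (III) do not require $x^\circ$ to exist. A poor choice of $\gamma$ or $D$ can cost accuracy, but it does not endanger the clients.

## 4 MAIN CONVERGENCE GUARANTEES

The notation $\widetilde O$ hides powers of logarithms of $\bar m$, $1/\delta$, $\Delta_0/\epsilon$, $L_fD^2/\epsilon$ and $L_hD^2/\gamma$. No bound depends on $n$. The proofs are in the appendix.

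**Technical challenges.** At the optimal sample size, the constraint estimates of one step have error about $\gamma\sqrt N$, up to logarithms. This far exceeds the slack, so no model can be certified by its own measurements. Lemma 3.2 replaces the slack by window sums, in which the errors cancel. In an open population, most constraints are never observed, and those who leave stop supplying information. We bound the residuals of the unseen, remaining clients by the multipliers of the sampled ones. These multipliers have a bounded expected sum over a whole stage, so the statistical cost is paid once per stage and not once per step.

**Theorem 4.1 (Finite population).** Let Assumptions 2.1 and 2.2 hold. With probability at least $1-\delta$:

(i) [Feasibility] Every deployed model satisfies every constraint.

(ii) [Suboptimality] The output satisfies $f(\hat x)\le f_\gamma+\epsilon$.

(iii) [Rounds] The number of rounds is

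$$\widetilde O\left(\frac ms\Big(1+\sqrt{\frac{L_fD^2}{\epsilon}}+\sqrt{\frac{L_hD^2}{\gamma}}+\frac{\sigma_h^2}{\gamma^2}\Big)+\frac{\sigma_f^2D^2}{s\epsilon^2}\right).$$

**Corollary 4.2.** In the setting of Theorem 4.1, let $x^*\in\mathcal B$ solve (1), with value $f^*$. Each of the following holds with probability at least $1-\delta$.

(i) [No constraint qualification] Suppose clients leave only when $h_i>\gamma$. Applied to the functions $h_i-\gamma$, the method loses no client and returns $f(\hat x)\le f^*+\epsilon$.

(ii) [Slater's condition] Suppose some $\tilde x\in\mathcal B$, which need not be known, has $h_i(\tilde x)\le-\gamma_0<0$ for all $i$. Let $\Delta_0\ge\max\{f(x_{\rm in}),f(\tilde x)\}-f^*$ and $\chi=\Delta_0/\gamma_0$. With $\gamma=\epsilon/\chi$, all deployed models are feasible and $0\le f(\hat x)-f^*\le2\epsilon$.

(iii) [Strongly convex setting] If, in addition to (ii), $f$ is $\mu$-strongly convex, then restarting gives the same conclusion in

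$$\widetilde O\left(\frac ms\Big(\sqrt{\frac{L_f+\chi L_h}{\mu}}+\frac{\chi^2\sigma_1^2}{\mu\epsilon}+\frac{\chi^2\sigma_0^2}{\epsilon^2}\Big)+\frac{\sigma_f^2}{s\mu\epsilon}\right)\ \text{rounds.}$$

**Remark 4.3.** With exact oracles, the bounds of Anonymous (2027) remain $\widetilde O(\epsilon^{-2})$ in the convex case and $\widetilde O(\epsilon^{-1})$ in the strongly convex case. Here they become $\widetilde O(\epsilon^{-1/2})$ and, under Slater's condition, polylogarithmic in $1/\epsilon$. In exchange, we assume a feasible start and light-tailed noise, and the server uses individual reports rather than their sum.

**Theorem 4.4 (Open population).** Let Assumptions 2.1 and 2.3 hold, let $0<\alpha\le\epsilon/(64G_fD)$, and take $\delta=1/20$. With probability at least $0.9$:

(i) [Departures] The clients whose constraint is violated by at least one deployed model have $P$-measure at most $\alpha$. The shared constraint is never violated.

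(ii) [Suboptimality] $f(\hat x)\le f_\gamma+\epsilon$.

(iii) [Rounds] The number of rounds is

$$\widetilde O\left(1+\sqrt{\frac{L_fD^2}{\epsilon}}+\sqrt{\frac{L_hD^2}{\gamma}}+\frac{(1+GD/\gamma)^2}{s\alpha}+\frac{G_f^2D^2}{s\epsilon^2}\right).$$

**Remark 4.5.** Clients keep no state, and none needs to be sampled twice. The restriction on $\alpha$ arises because $f$ still counts departed clients, whose losses can no longer be observed.

## 5 LOWER BOUNDS

A possibly randomized method *succeeds in $R$ rounds* if, on every instance with the given constants, it uses at most $R$ rounds and achieves parts (i) and (ii) of the relevant theorem with probability at least $0.9$.

**Theorem 5.1.** Let $\Delta_0\ge4\epsilon$, $L_h>0$ and $L_hD^2\ge8\gamma$.

(i) [Finite population] Even if $n=1$ and the server chooses the $s$ clients of each round, success requires

$$R=\Omega\left(\frac ms\Big(\sqrt{\frac{L_hD^2}{\gamma}}+\frac{\sigma_0^2}{\gamma^2}\Big)+\frac{\sigma_f^2D^2}{s\epsilon^2}\right).$$

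(ii) [Open population] If $G^2\ge2L_h\gamma$, $GD\ge9\gamma$, $G_fD\ge8\epsilon$, $\alpha\le1/8$ and $n$ is large enough, success requires

$$R=\Omega\left(\sqrt{\frac{L_hD^2}{\gamma}}+\frac{G^2D^2}{s\alpha\gamma^2}+\frac{G_f^2D^2}{s\epsilon^2}\right).$$

The last two terms are necessary even if only violations by the final output count.

(iii) [No constraint qualification] If $\gamma=0$, no method for a finite population succeeds in any number of rounds.

**Remark 5.2.** In high dimension, the term $\sqrt{L_fD^2/\epsilon}$ is necessary even without constraints (Nemirovski & Yudin, 1983; see Woodworth & Srebro, 2016, for randomized methods). So every term of Theorem 4.4 is optimal up to logarithms in the stated range. For a given $\sigma_h$, Theorem 4.1 is optimal up to logarithms whenever $L_f/\epsilon\le L_h/\gamma$ or $s=\Theta(m)$. The first case includes constraints of the form $h_i=f_i-u_i$ with $\gamma\le\epsilon$.

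Part (i) also shows that client selection cannot reduce the $m\gamma^{-1/2}$ contacts. When infeasible evaluations are allowed, the maximum of $m$ smooth Lipschitz functions can be minimized to accuracy $\gamma$ with $\widetilde O(m\gamma^{-1/3}+\gamma^{-2})$ evaluations (Carmon et al., 2024).

## 6 CONCLUSION

In smooth convex FL, participation constraints can be honored in every round at the accelerated and statistical rates of unconstrained optimization. Two regimes remain open. We have not determined the best coefficient of $\sqrt{L_fD^2/\epsilon}$ when that term dominates and $s\ll m$. We also do not know the optimal rate for a finite population that can be contacted repeatedly but may lose some members.

## A TECHNICAL APPENDICES

### A.1 Proof of Lemma 3.2

Since $W_k\ge1$, acceptance of step $k$ gives

$$\sum_{j\le k}\|z_j-z_{j-1}\|^2\le6D^2. \tag{4}$$

All iterates lie in $\mathcal B$, and

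$$x_j-y_j=\theta(z_j-z_{j-1}),\qquad y_{j+1}=(1-\theta)^2x_{j-1}+\theta(2-\theta)z_j,\qquad \|y_{j+1}-y_j\|\le4\theta D.$$

The schedule ensures $11L_h\theta^2D^2\le\beta\tau$ in every stage.

Let $\varphi=h_i+\gamma/2$. Its tangent at $y_j$ is $\tau c_{i,j}$, so

$$\tau c_{i,j}(x)\le\varphi(x)\le\tau c_{i,j}(x)+\tfrac{L_h}2\|x-y_j\|^2 .$$

Use the upper bound at $x_j$, expand the affine function, and use the lower bound at $x_{j-1}$:

$$\varphi(x_j)\le(1-\theta)\varphi(x_{j-1})+\theta\tau c_{i,j}(z_j)+\tfrac{L_h\theta^2}2\|z_j-z_{j-1}\|^2 .$$

Fix $l\le k$. The weights $(1-\theta)^{l-j}$ are nondecreasing in $j$ and end at $1$. Hence $\sum_{j\le l}(1-\theta)^{l-j}c_{i,j}(z_j)$ is a convex combination of window sums, and is at most $N$. Unrolling and using (4),

$$\varphi(x_l)\le(1-\theta)^l\varphi(x_0)+\beta\tau+3L_h\theta^2D^2,\qquad 0\le l\le k. \tag{5}$$

Now apply the same tangent bounds at $y_{k+1}$. Since $c_{i,k}(z_k)\le N$,

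$$\varphi(y_{k+1})\le(1-\theta)^2\varphi(x_{k-1})+2\beta\tau+8L_h\theta^2D^2\le(1-\theta)^{k+1}\varphi(x_0)+4\beta\tau .$$

Both this bound and (5) are at most $\max\{\varphi(x_0),0\}+4\beta\tau$, which is the first claim.

For the second, use $\varphi(x_0)\le\gamma/2$, $(1-\theta)^N\le e^{-\beta}\le1-0.63\beta$ and $\tau\le\gamma/64$ in (5). This gives $h_i(x_N)\le-0.315\beta\gamma+\beta\gamma/16\le-\beta\gamma/4$. □

### A.2 Proof of Proposition 3.3

We use three standard facts, in which $C_1$ is an absolute constant.

- The average of $b$ independent centered Euclidean vectors of $\psi$-norm at most $\sigma$ has $\psi$-norm at most $C_1\sigma/\sqrt b$ (Juditsky & Nemirovski, 2008).
- A centered scalar $X$ satisfies $\mathbb Ee^{tX}\le\exp(C_1t^2\|X\|_\psi^2)$ (Vershynin, 2018, Proposition 2.5.2).
- A nonnegative supermartingale started at $1$ ever exceeds $1/\delta'$ with probability at most $\delta'$ (Ville's inequality).

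Let $\mathcal F_{k-1}$ be the history before the reports of step $k$. It determines $y_k$, the true residuals of step $k$, and whether that step is valid. For $i\in I$, let $\xi_{i,k}=\tilde c_{i,k}-c_{i,k}$, set to zero once the stage has stopped. This is an affine function with conditional mean zero. Put $|\xi|=\sup_{z\in\mathcal B}|\xi(z)|$, and note that $\|\nabla\xi\|\le|\xi|/D$.

In a finite population, the conditional $\psi$-norm of $|\xi_{i,k}|$ is $O(\sigma_h/(\tau\sqrt b))$ for a constraint. For the objective it is $O(\sigma_fD/(\epsilon\sqrt{mb}))$, because $\Delta>\epsilon$. In an open population the corresponding values are $0$ and $O(G_fD/(\epsilon\sqrt b))$. Since $bN\ge T$, all of these are at most

$$\nu\triangleq c_0\sqrt N/\Lambda,$$

where $c_0$ can be made as small as needed by the choice of $C$.

**Proof of (I).** If step $k$ is accepted, then $w_{i,k}\le W_k(z_k)\le e^{3\Lambda}$. By (3),

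$$\sum_{j=a}^k\tilde c_{i,j}(z_j)\le3\Lambda/\rho=N/2 .$$

By (4) and Cauchy–Schwarz,

$$-\sum_{j=a}^k\xi_{i,j}(z_j)\le-\sum_{j=a}^k\xi_{i,j}(z_{j-1})+\sqrt{6N}\max_j|\xi_{i,j}| .$$

The terms $\xi_{i,j}(z_{j-1})$ are martingale differences. For fixed $i,a,k$, the second fact bounds the first term on the right by $2\nu\sqrt{C_1N\Lambda}$, except with probability $e^{-\Lambda}$. For fixed $i,j$, we have $|\xi_{i,j}|\le\nu\sqrt\Lambda$ except with probability $2e^{-\Lambda}$. The total failure probability is at most $3\bar mN^2e^{-\Lambda}\le\delta'$. Otherwise the right side is $O(c_0N)\le N/2$, which proves (I).

**Proof of (II): the budget test.** Consider a valid step $k$. Then $x^\circ\in Z_k$, and $x^\circ$ satisfies the affine constraints of $Z_k$ strictly. So there are multipliers $\lambda_{k,l}\ge0$, one for each member $l$ of the second cohort, such that $z_k$ minimizes $\Phi_k+\sum_l\lambda_{k,l}c_{l,k}$ over $\mathcal B$ and $\lambda_{k,l}c_{l,k}(z_k)=0$. Let $\lambda_k=\sum_l\lambda_{k,l}$, which is zero in a finite population. Strong convexity and $c_{l,k}(x^\circ)\le-1$ give

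$$\Phi_k(z_k)+\tfrac\Lambda{2D^2}\|z_k-x^\circ\|^2+\lambda_k\le\Phi_k(x^\circ).$$

Write $\bar W_k=W_k(z_k)$, $\bar W_0=|I|(N+1)$ and $U_k=W_k(x^\circ)/\bar W_{k-1}$. The valid steps form an initial segment. Summing over them and using $\|z_0-x^\circ\|\le2D$,

$$E_k+\sum_{j\le k}\lambda_j\le\log\bar W_0+2\Lambda+\log\prod_{j\le k}U_j . \tag{6}$$

We have $\bar W_{k-1}=\sum_{i\in I}[(1+w_{i,k-1})+N+1-k]$. Thus $U_k$ is a convex combination of $1$ and the numbers $e^{\rho\tilde c_{i,k}(x^\circ)}$, with $\mathcal F_{k-1}$-measurable weights. At a valid step it follows that

$$\mathbb E[U_k\mid\mathcal F_{k-1}]\le e^{C_1\rho^2\nu^2}\le e^{1/N}.$$

Set $U_k=1$ at all other steps. By Ville's inequality, all the products in (6) are at most $e/\delta'$, except with probability $\delta'$. Since $\log(e\bar W_0/\delta')\le\Lambda$, every valid step then has $E_k\le3\Lambda$.

Also apply (6) at the last valid step, and use $E_k\ge0$ and Jensen's inequality. This gives

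$$\mathbb E\sum_{k\text{ valid}}\lambda_k\le\log\bar W_0+2\Lambda+1\le3\Lambda . \tag{7}$$

**Proof of (II): the audit.** At a valid step, condition on $\mathcal F_{k-1}$ and the first cohort, so that $\Phi_k$ is fixed. Let $Z^{-l}$ be $Z_k$ without the constraint of member $l$, and let $z^{-l}$ minimize $\Phi_k$ over $Z^{-l}$. The point $z_k$ minimizes $\Phi_k+\lambda_{k,l}c_{l,k}$ over the same set. Adding the two strong convexity inequalities,

$$\tfrac\Lambda{D^2}\|z^{-l}-z_k\|^2\le\lambda_{k,l}\big(c_{l,k}(z^{-l})-c_{l,k}(z_k)\big)\le\lambda_{k,l}\tfrac G\tau\|z^{-l}-z_k\| .$$

Here $\|\nabla c_{l,k}\|\le G/\tau$, because a present client has $h_l(y_k)\le0$ and a departed one has a constant residual. Since $c_{l,k}(z_k)\le0$,

$$[c_{l,k}(z^{-l})]_+\le\tfrac G\tau\|z^{-l}-z_k\|\le\lambda_{k,l}\,\kappa^2/\Lambda .$$

Let $p_k=\mathbb E_{i\sim P}[c_{i,k}(z_k)]_+$. The Poisson probabilities $\pi_t$ satisfy $t\pi_t=b\pi_{t-1}$. By exchangeability of the cohort, under our conditioning,

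$$\mathbb E V_k=b\,\mathbb E p_k=\mathbb E\sum_l[c_{l,k}(z^{-l})]_+\le\tfrac{\kappa^2}\Lambda\,\mathbb E\lambda_k .$$

With (7), this gives $\mathbb E\sum_{k\text{ valid}}V_k\le3\kappa^2=\delta'A$. By Markov's inequality, no valid step fails the audit, except with probability $\delta'$.

**Proof of (III).** Every client has $[c_{i,k}(z_k)]_+\le\kappa$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the process

$$\exp\Big(\sum_{j\le k}(bp_j/2-V_j)/\kappa\Big),$$

held constant after the last audit, is a supermartingale. Except with probability $\delta'$, therefore,

$$b\sum_{k\text{ accepted}}p_k\le2A+2\kappa\log(1/\delta')\le4A .$$

An uncontrolled client has $\sum_{k\text{ accepted}}[c_{i,k}(z_k)]_+>N$. By Markov's inequality under $P$, such clients have measure at most $4A/(bN)\le4A/T\le\alpha/S$.

The four exceptional events have total probability at most $4\delta'$. □

### A.3 Proofs of Theorems 4.1 and 4.4

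With probability at least $1-4\delta/5$, Proposition 3.3 holds in all stages. We work on this event.

**Feasibility.** Fix a constraint $i$ that is controlled in every stage. This covers $h_0$, all clients of a finite population, and all but measure $\alpha$ of an open one. We use induction over deployments. As long as the constraint has not been violated, its holder is present, so Lemma 3.2 applies to the next deployed model.

The first stage deploys only $x_{\rm in}$. A completed warm-up stage of weight $\beta$ ends with $h_i\le-\beta\gamma/4$. The next warm-up stage has weight $2\beta$, so throughout it

$$h_i\le-\beta\gamma/4+8\beta\tau<0 .$$

If a warm-up stage stops, the output $x_{\rm in}$ is feasible. Otherwise the warm-up ends with $h_i\le-\gamma/4$. Each descent stage raises this bound by at most $4\tau$. All later models, including the output, thus have $h_i\le-\gamma/4+4J\tau<0$.

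**Suboptimality.** We may assume that $x^\circ$ exists. Then all warm-up steps are valid, so the warm-up completes. It suffices to show that a descent stage with $f(x_0)-f_\gamma\le\Delta$ returns a point with gap at most $3\Delta/4$.

Put $\eta=\Delta/32$. We have $\theta=1/N$ and $3L_f\theta^2D^2\le\eta$. We also have

$$2D\|g_j-\nabla f(y_j)\|\le\eta .$$

Indeed, the left side is zero in a finite population. In an open one it is at most $2D\alpha G_f\le\epsilon/32$, by the feasibility claim.

Let $\ell_j$ be the tangent of $f$ at $y_j$. At an accepted step,

$$\begin{aligned}f(x_j)&\le\ell_j(x_{j-1})+\theta\langle\nabla f(y_j),z_j-x_{j-1}\rangle+\tfrac{L_f\theta^2}2\|z_j-z_{j-1}\|^2\\&\le f(x_{j-1})+\theta\big(\eta c_{f,j}(z_j)-\Delta/2+\eta\big)+\tfrac{L_f\theta^2}2\|z_j-z_{j-1}\|^2 .\end{aligned}$$

The index $f$ is controlled. So by (4), whenever steps $1,\dots,k$ are accepted and $0\le a\le k$,

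$$f(x_k)\le f(x_a)-\frac{k-a}{N}\cdot\frac\Delta2+3\eta . \tag{8}$$

If the stage completes, (8) bounds the final gap by $\Delta/2+3\eta$.

If it stops at step $k$, that step is invalid, so $c_{f,j}(x^\circ)>0$ for some $j\le k$. Since $\|x_{j-1}-y_j\|\le2\theta D$, we have $\ell_j(x_{j-1})\ge f(x_{j-1})-\eta$. Hence

$$0<\eta c_{f,j}(x^\circ)\le\ell_j(x^\circ)-\ell_j(x_{j-1})+\eta+\Delta/2\le f_\gamma-f(x_{j-1})+2\eta+\Delta/2 .$$

By (8), the returned point satisfies

$$f(x_{k-1})\le f(x_{j-1})+3\eta\le f_\gamma+\Delta/2+5\eta .$$

In both cases the gap is at most $3\Delta/4$. After $J$ stages it is at most $\epsilon$.

**Rounds.** In a finite population, a given client is sampled fewer than $b$ times in $\lceil8(m/s)(b+\Lambda)\rceil$ rounds with probability at most $e^{-\Lambda}$, by Chernoff's bound. A union bound over clients and steps costs at most $m\bar NSe^{-\Lambda}\le\delta/5$. The total is then $O\big(S\frac ms(T+\bar N\Lambda)\big)$ rounds.

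In an open population, a step takes $O(1+b/s)$ rounds in expectation. By Markov's inequality, the total is $O(S(\bar N+T/s))$ except with probability $1/20$.

Substituting the parameters proves both theorems. □

### A.4 Proof of Corollary 4.2

(i) The point $x^*$ satisfies the shifted constraints with margin $\gamma$, so their benchmark $f_\gamma$ is at most $f^*$.

(ii) For $\gamma\le\gamma_0$, let $x_\gamma=x^*+(\gamma/\gamma_0)(\tilde x-x^*)$. Convexity gives $h_i(x_\gamma)\le-\gamma$ and $f(x_\gamma)\le f^*+\chi\gamma$. Thus $f_\gamma\le f^*+\epsilon$ when $\gamma=\epsilon/\chi$. The lower bound holds because $\hat x$ is feasible.

(iii) Every feasible $x$ satisfies $\frac\mu2\|x-x^*\|^2\le f(x)-f^*$. Suppose the current model is feasible with gap at most $\Delta\le\Delta_0$, and put $\gamma=\Delta/(4\chi)$. Then $x_\gamma$ has gap at most $\Delta/4$, so it lies within $3\sqrt{\Delta/\mu}$ of the current model. Apply Theorem 4.1 with this radius and margin, accuracy $\Delta/4$, and initial gap bound $\Delta$. The result is feasible with gap at most $\Delta/2$. Repeat $\lceil\log_2(\Delta_0/\epsilon)\rceil$ times, dividing $\delta$ equally among the runs, and sum the round bounds. □

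### A.5 Proof of Theorem 5.1

It suffices to prove each term separately. The *base instance* has $n=1$, $x_{\rm in}=0$, $f_i(x)=-4\epsilon x/D$, $h_i\equiv-\gamma$ and exact reports. Success on it requires $\hat x\ge3D/4$.

**The curvature term.** Let $r=\sqrt{2\gamma/L_h}$ and $K=\lfloor D/(2r)\rfloor\ge1$. For a client $i$ and an integer $0\le l<K$, modify the base instance by setting

$$h_i(x)=-\gamma+\tfrac{L_h}2[x-lr]_+^2 .$$

This constraint agrees with the original up to $lr$ and is violated beyond $(l+1)r\le D/2$.

Run the method on both instances with the same randomness. Suppose the base run succeeds without sampling client $i$ while the deployed model lies in $(lr,(l+1)r]$. Then the two runs agree up to and including the first deployment beyond $(l+1)r$, so the modified run fails. Hence the base run samples client $i$ in this interval with probability at least $0.8$. Summing over $i$ and $l$ gives $sR\ge0.8mK$.

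In an open population, give the modified constraint to every client. Its gradient on its feasible set is at most $L_hr\le G$. The same argument gives $R\ge0.8K$.

**Part (iii).** Take $\gamma=0$ and compare the base instance with $h_1(x)=\frac{L_h}2[x]_+^2$. The runs agree up to and including the first positive deployment, which violates the modified constraint. So the method cannot succeed on both with probability $0.9$.

**The noise terms.** Let every client have $h_i(x)=8\gamma x/D-9\gamma$, with values observed in Gaussian noise of variance $\sigma_0^2/4$. Success requires $\hat x\ge3D/4$. If client $i$ instead has $h_i(x)=8\gamma x/D-4\gamma$, success requires $\hat x\le D/2$.

Let clients keep reporting after violations, which does not alter successful runs. The two transcript laws then have Kullback–Leibler divergence at least $0.8\log9>1$. Each report of client $i$ contributes $50\gamma^2/\sigma_0^2$, and other reports contribute nothing. By the chain rule, on the first instance every client reports at least $\sigma_0^2/(50\gamma^2)$ times in expectation. Therefore $sR\ge m\sigma_0^2/(50\gamma^2)$.

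For the objective terms, take $h_i\equiv-\gamma$ and $f(x)=\pm4\epsilon x/D$. A successful output reveals the sign. In (i), add Gaussian gradient noise of variance $\sigma_f^2/4$. In (ii), let each $f_i(x)$ be $G_fx$ or $-G_fx$, with probabilities $\frac12\pm\frac{2\epsilon}{G_fD}$. The divergence per report is $O(\epsilon^2/(\sigma_fD)^2)$ and $O(\epsilon^2/(G_fD)^2)$, respectively, and the same argument applies.

**The population term.** Let $M=\lfloor(GD/(9\gamma))^2\rfloor\ge1$. Write $x=(u,v)\in\mathbb R^M\times\mathbb R$, and take $x_{\rm in}=0$ and $f_i(x)=-4\epsilon v/D$. Draw $\omega\in\{\pm1\}^M$ uniformly. For each $j\in[M]$, clients of type $j$ have total mass $8\alpha/M$ and the constraint

$$h_j(u,v)=\tfrac G2\big(v/\sqrt M-\omega_ju_j\big)-\gamma .$$

All other constraints equal $-\gamma$. The point $(D\omega/(2\sqrt M),D/2)\in\mathcal B$ has margin $\gamma$, so success requires $\hat v\ge D/4$. Such an output violates every type with $\omega_j\hat u_j\le0$, because $GD/(8\sqrt M)>\gamma$.

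Suppose $sR\le M/(64\alpha)$. The expected number of types ever sampled, present or not, is at most $M/8$. So with probability at least $3/4$, at least $M/2$ types are never sampled. Given the sampled types and the transcript, the signs of the others are independent and uniform. By symmetry, with conditional probability at least $1/2$, at least half of them have $\omega_j\hat u_j\le0$. These types have mass at least $2\alpha$.

The method therefore fails with probability at least $3/8$ on average over $\omega$, and hence for some fixed $\omega$. Success requires $sR>M/(64\alpha)$. Like the argument for the objective term, this one uses only the final output. □
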